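# The broken sample problem for any number of rows, with an application to the gap bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when the dependence among the rows of a data array can be seen by analysing each row separately. The columns are i.i.d. with an arbitrary law, the number $p$ of rows is fixed, and only the $p$ empirical distributions are retained. We show that dependence can be detected consistently if and only if the entries of a column satisfy an exact additive relation or an explicit truncated moment of their joint densities diverges. For $p=2$, this is the Bai–Hsing conjecture, proved by Jiao, Wu and Xu. For $p\ge3$, the criterion is no longer a $\chi^2$ condition: an interaction of $k$ rows has critical integrability exponent $k/(k-1)$. We also characterize contiguity and, below the critical tails, find the limit of the likelihood ratio. It is the product of a Gaussian term, determined by pairs of rows, and a term determined by a finite group. No positivity or smoothness is assumed. The results show exactly when a row-wise method, such as Gap Bootstrap I, cannot give a consistent standard error under both a given dependent law and independence.

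## 1. Introduction

A common way to handle a massive data set is to cut it into subsets, analyse each on its own and pool the results. When the subsets are dependent, the standard error of the pooled estimator involves covariances that belong to no single subset. Whether these can be recovered from the separate analyses is a basic question for the whole strategy.

The setting we consider is that of Lahiri, Spiegelman, Appiah and Rilett (2012). Their traffic counts form an array whose columns (days) are essentially independent and whose rows (time slots) are dependent. Their Gap Bootstrap II recovers the covariances from windows of aligned columns. Their Gap Bootstrap I attempts to do so without alignment, by comparing the within-row bootstrap variances with the spread of the row estimates. It therefore uses the data only through the empirical distributions of the rows. We ask what *any* method of this kind can achieve.

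For two rows, this is the classical broken sample problem. Its known solution rests on the second moment of the likelihood ratio. For three or more rows, that moment can be infinite even when no test is asymptotically better than guessing. Moreover, three rows can satisfy an exact constraint while every pair is independent. Both the answer and the proof must therefore change.

We give a necessary and sufficient condition for consistent detection, valid for every fixed number of rows and every joint law. The main difficulty is the impossibility part. Standard smoothing arguments need the column law to contain a component with independent entries, and a general law has none. The *key idea is to manufacture such a component at a small cost in total variation*. We first do this on most of the sample space. We then reach the rare observations, layer by layer, by leaving half of them with no column partners and giving the other half two independent sets of partners. The first-order error cancels, and the remaining errors can be summed over the layers.

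The remainder of the paper has the following plan. Section 2 reviews earlier work and describes the data. Section 3 gives two tests, and Section 4 states the main results. Section 5 contains examples and Section 6 some concluding remarks. All proofs are in the Appendix.

## 2. The row-wise model and the inference problem

### 2.1. Background

Broken samples were introduced by DeGroot, Feder and Goel (1971); see also DeGroot and Goel (1980). For two rows, Bai and Hsing (2005) showed that consistent detection is impossible when the $\chi^2$-information is finite and the maximal correlation is below one. Jiao, Wu and Xu (2025) proved the conjectured converse. Two-row limit laws are studied in that paper and in Harchaoui, Liu and Pal (2020). For high-dimensional and regression versions, see Paslev and Huleihel (2023) and Gong, Wu and Xu (2026).

For more than two rows, the closest work known to us is Liu and Chen (2026). They compare the laws of marginal count tables and show that a $k$-way interaction carries information of order $m^{2-k}$ in a batch of size $m$. They allow overlapping tables, but they require finite alphabets and cell probabilities bounded below. These assumptions exclude both of the mechanisms for consistent detection found here.

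### 2.2. Data structure

Fix $p\ge2$. Let $E_1,\ldots,E_p$ be disjoint standard Borel spaces with union $E$. The columns $(X_{i1},\ldots,X_{ip})$, $i=1,\ldots,m$, are independent copies of a vector $(X_1,\ldots,X_p)$ with law $P$ on $\prod_jE_j$. Write $\mu_j$ for the marginals, $\mu=\sum_j\mu_j$ for their sum on $E$, and $P_\otimes=\mu_1\times\cdots\times\mu_p$.

The empirical distributions of the rows are equivalent to the counting measure
$$N_m=\sum_{i=1}^m\sum_{j=1}^p\delta_{X_{ij}}.$$
**Throughout, $P^m$ denotes the law of $N_m$**, and similarly for other column laws. A procedure is *row-wise* if it is a function of $N_m$ and of independent randomization. This covers any method that applies order-invariant estimators and separate i.i.d. bootstraps to the rows, and then combines the output in any way.

We call $P$ *detectable* if the total variation distance between $P^m$ and $P_\otimes^m$ tends to one. Equivalently, some row-wise tests of $P_\otimes$ against $P$ have both error probabilities tending to zero. As in the two-row problem, the tests may use knowledge of $P$. We write $P^m\lhd P_\otimes^m$ for contiguity, that is, $P_\otimes^m(A_m)\to0$ implies $P^m(A_m)\to0$.

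## 3. Testing methodology

### 3.1. Basic framework

For a set $S$ of rows, let $P_S$ be the marginal law and let $\mu_S=\prod_{j\in S}\mu_j$. Let $L_S=dP_S/d\mu_S$, with $L_S=\infty$ on a $\mu_S$-null set carrying any singular part. Write $L$ for $L_{\{1,\ldots,p\}}$. For real $m>0$, define
$$\Lambda_m(S)=m\,\mathbb E_P\min\Big\{1,\frac{L_S}{m^{|S|-1}}\Big\},\qquad \Lambda_m=\sum_{|S|\ge2}\Lambda_m(S).\tag{3.1}$$
With $k=|S|$, $K\ge1$ and $0<s\le1$, the definition gives
$$\begin{gathered}mP(L_S>m^{k-1})\le\Lambda_m(S),\qquad \Lambda_{sm}(S)\le s^{2-k}\Lambda_m(S),\\ m^{2-k}\int L_S^2\,\mathbf 1\{L_S\le Km^{k-1}\}\,d\mu_S\le K\Lambda_m(S).\end{gathered}\tag{3.2}$$

### 3.2. Test I

An *additive relation* is a measurable $f:E\to\mathbb R$ such that $\sum_jf(X_j)=0$ almost surely under $P$, and at least one $f(X_j)$ is nondegenerate. Given such an $f$, Test I rejects independence when $\sum_{i,j}f(X_{ij})=0$.

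### 3.3. Test II

Fix $S$ with $|S|=k\ge2$, and put
$$g=\min\{1,L_S/m^{k-1}\}\prod_{R\subsetneq S,\ |R|\ge2}\mathbf 1\{L_R\le m^{|R|-1}\}.\tag{3.3}$$
Let $\Theta_m$ be the sum of $g$ over all $m^k$ ways of choosing one observation from each row in $S$. Test II rejects when
$$\Theta_m>m^k\int g\,d\mu_S+\Lambda_m(S)/2.$$

### 3.4. Some comments on the criterion

**Remark 3.1.** For a pair $S$, the quantity $\Lambda_m(S)$ increases to $1+\chi^2(P_S\|\mu_S)$. For $k=|S|\ge3$,
$$\Lambda_m(S)=m^{2-k}\int_0^{m^{k-1}}P(L_S>t)\,dt.$$
This is bounded if and only if $P(L_S>t)=O(t^{-1/(k-1)})$. It tends to zero if and only if the same holds with $o$ in place of $O$. The latter is true whenever $P_S$ has a density in $L^{k/(k-1)}(\mu_S)$.

## 4. Theoretical results

### 4.1. Detectability and contiguity

The first result says that the two mechanisms of Section 3 are the only ones.

**Theorem 4.1.** *Let $p\ge2$ and let $P$ be arbitrary.*

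*(a) $P$ is detectable if and only if it has an additive relation or $\Lambda_m\to\infty$.*

*(b) $P^m\lhd P_\otimes^m$ if and only if $P$ has no additive relation and $\sup_m\Lambda_m<\infty$.*

For $p=2$ with finite $\chi^2$-information, an additive relation exists exactly when the maximal correlation is one. Part (a) thus contains the equal-size case of Theorem 2 of Jiao, Wu and Xu (2025).

### 4.2. Limit of the likelihood ratio

A *multiplicative relation* is a measurable function $\omega$ from $E$ to the unit circle with $\prod_j\omega(X_j)=1$ almost surely under $P$. Let $G$ be the group of these relations, modulo those that are a.e. constant on each row. When $G$ is finite, let $I_m$ be the indicator that $\prod_{i,j}\omega(X_{ij})=1$ for all $\omega\in G$.

Let $\mathcal H=\{f\in L^2(\mu):\int f\,d\mu_j=0\text{ for all }j\}$. For $f\in\mathcal H$, define
$$Z_m(f)=m^{-1/2}\sum_{i,j}f(X_{ij}),\qquad\langle f,\Sigma f\rangle=\operatorname{Var}_P\Big(\sum_jf(X_j)\Big).$$
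The operator $\Sigma-\mathrm{Id}$ has kernel $L_{jk}-1$ on $E_j\times E_k$ for $j\ne k$, and zero for $j=k$. If the pair densities are square integrable, it is Hilbert–Schmidt. It then has an orthonormal eigenbasis $\phi_i$ with eigenvalues $\kappa_i$. If there is also no additive relation, then $\inf_i\kappa_i>-1$. Put
$$\Psi_r(Z)=\prod_{i\le r}(1+\kappa_i)^{-1/2}\exp\Big\{\frac{\kappa_iZ(\phi_i)^2}{2(1+\kappa_i)}\Big\}.\tag{4.1}$$

**Theorem 4.2.** *Suppose that $P$ has no additive relation, that every pair of rows has finite $\chi^2$-information, and that $P(L_S>t)=o(t^{-1/(|S|-1)})$ whenever $|S|\ge3$. Then $G$ is finite and, for every $\eta>0$,*
$$\lim_{r\to\infty}\limsup_{m\to\infty}P_\otimes^m\Big(\Big|\frac{dP^m}{dP_\otimes^m}-|G|\,I_m\Psi_r(Z_m)\Big|>\eta\Big)=0.$$
*Under independence, the likelihood ratio converges in law to $|G|\,I\,\Psi_\infty(Z)$. Here the $Z(\phi_i)$ are independent standard normal variables, and $I$ is an independent Bernoulli variable with mean $1/|G|$.*

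### 4.3. Consequences for standard errors

Suppose that a pooled estimator satisfies $m^{1/2}(\hat\theta-\theta)=Z_m(\psi)+o_P(1)$, where $\psi\in\mathcal H$ is determined by the marginals. This holds for a weighted average of asymptotically linear row estimators. Its asymptotic variance is $\sigma^2(P)=\langle\psi,\Sigma\psi\rangle$.

**Corollary 4.3.** *(a) Let $\sigma^2(P)\ne\sigma^2(P_\otimes)$. A row-wise variance estimator that is consistent under both $P$ and $P_\otimes$ exists if and only if $P$ has an additive relation or $\Lambda_m\to\infty$.*

*(b) Suppose that $P$ has no additive relation and $\sup_m\Lambda_m<\infty$. Then every row-wise variance estimator that is consistent under $P_\otimes$ converges to $\sigma^2(P_\otimes)$ under $P$ as well.*

*(c) Let $P$ and $P'$ satisfy the conditions of Theorem 4.2. If they have the same two-dimensional marginals and the same multiplicative relations, then the total variation distance between $P^m$ and $(P')^m$ tends to zero.*

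Part (b) applies to each such law individually. A row-wise estimator that is correct for independent rows must, in the limit, omit all the cross-covariances.

## 5. Examples

**Example 5.1 (Gaussian columns).** Let $P$ be a nonsingular normal law with scalar entries. Let $\rho_S$ be the largest eigenvalue of the correlation matrix of the rows in $S$. For $q>1$, a Gaussian integral shows that $L_S\in L^q(\mu_S)$ if and only if $\rho_S<q/(q-1)$. For $q=k/(k-1)$ with $k=|S|$, this reads $\rho_S<k$, which always holds. So Theorem 4.2 covers every such law, with trivial $G$. By contrast, the likelihood ratio has infinite second moment for every $m$ once $\rho_{\{1,\ldots,p\}}\ge2$.

**Example 5.2 (The critical exponent).** Let $p\ge3$ and let $X_1,\ldots,X_{p-1}$ be independent and uniform on $\mathbb R/\mathbb Z$. Put $X_p=\xi-\sum_{j<p}X_j$, where $\xi$ is independent of these variables and has density proportional to $|u|^{-\alpha}$ on $[-1/2,1/2]$, with $0<\alpha<1$. Any $p-1$ rows are independent, and there are no nontrivial relations. Also, $P(L>t)\asymp t^{-(1-\alpha)/\alpha}$. Hence:

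- if $\alpha<1-1/p$, the total variation distance tends to zero;
- if $\alpha=1-1/p$, contiguity holds;
- if $\alpha>1-1/p$, the law is detectable.

The $\chi^2$-information is already infinite for $\alpha\ge1/2$.

**Example 5.3 (Two kinds of constraint).** Let $X_1,X_2$ be independent fair bits. If $X_3=X_1+X_2$, as with conservation of vehicles at a merge, then $P$ is detectable although no pair of rows is. If instead $X_3=X_1+X_2 \pmod 2$, then $\Sigma=\mathrm{Id}$ and $|G|=2$. The total variation distance then tends to $1/2$, although each entry determines another once the third is known.

## 6. Concluding remarks

We have characterized the joint laws whose dependence can be detected from a fixed number of separately analysed rows. Apart from exact additive relations and sufficiently heavy-tailed densities, consistent standard errors require some information about alignment. The aligned windows of Gap Bootstrap II supply such information. No refinement of the within-row resampling can replace it.

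Our theorems do not cover growing $p$, which is the regime intended for Gap Bootstrap I. Care is needed there too. For the mean of independent standard normal entries, $mp$ times the Gap Bootstrap I estimate has the law of $m^{-1}\chi^2_{p(m-1)}-\chi^2_{p-1}$, with independent terms, while the target is one. Theorem 4.1 of Lahiri et al. (2012) should therefore be read with the normalization $m$ used in its proof, rather than $mp$. We also leave open the general comparison of two laws that share an additive relation.

## Appendix: Proofs

### A.1. Proof of detectability

Under $P$, Test I always rejects. Under $P_\otimes$, its statistic is a sum of $m$ i.i.d. nondegenerate variables, whose largest atom tends to zero [cf. Petrov (1975), Chapter III].

Next, consider any subsequence along which $\Lambda_m\to\infty$. Pass to a further subsequence along which each $\Lambda_m(S)$ is bounded or diverges, and choose a minimal $S$ for which it diverges. Discarding the other rows, assume that $S=\{1,\ldots,p\}$, and write $\ell=\Lambda_m(S)$.

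If $P$ has a singular part, reject when some choice of one observation per row lies in the null set carrying it. This test is consistent, so assume that $P\ll P_\otimes$.

Let $g$ be as in (3.3). By (3.2), $m\mathbb E_Pg=\ell-O(1)$. For $R\neq\emptyset$, put
$$g_R=\int g\,d\mu_{R^c},\qquad v_R=m^{2p-|R|}\operatorname{Var}_{\mu_R}(g_R).$$
We claim that each $v_R$ is $O(\ell)$.

- If $R=S$, then $v_R\le m^p\int g^2dP_\otimes\le m\mathbb E_Pg\le\ell$.
- If $2\le|R|<p$, then $g_R\le m^{1-p}L_R\mathbf 1\{L_R\le m^{|R|-1}\}$. Hence $v_R\le\Lambda_m(R)=O(1)$.
- If $|R|=1$, then $h=1-m^{p-1}g_R$ takes values in $[0,1]$. Its mean is at most $\sum_{|R'|\ge2}P(L_{R'}>m^{|R'|-1})=O(\ell/m)$. Hence $v_R=m\operatorname{Var}(h)=O(\ell)$.

Under independence, $\operatorname{Var}(\Theta_m)\le\sum_Rv_R=O(\ell)$. So the size of Test II tends to zero.

Under $P$, we have $\Theta_m\ge\Theta'+\Theta''$, where $\Theta'$ sums over choices from $p$ distinct columns and $\Theta''$ sums over the $m$ true columns. Since $m^{p-1}\int g\,dP_\otimes\le1$,
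$$\mathbb E\Theta'=m^p\int g\,dP_\otimes-O(1).$$
Consider two terms of $\Theta'$ that share $r$ columns, used in the row sets $R$ and $R'$, respectively. Their covariance is at most $\{\operatorname{Var}(g_R)\operatorname{Var}(g_{R'})\}^{1/2}$, and there are $O(m^{2p-r})$ such pairs. Thus $\operatorname{Var}(\Theta')=O(\ell)$. Finally, $\Theta''$ has mean $\ell-O(1)$ and variance at most $\ell$. By Chebyshev's inequality, the power tends to one.

This proves sufficiency in Theorem 4.1(a) and necessity in Theorem 4.1(b).

### A.2. Conditions and notation

From now on, assume the following.

**(C.1)** $P$ has no additive relation.

**(C.2)** $\Lambda_m$ is bounded on an infinite set $\mathbb M$ of positive integers.

Condition (C.2) implies that $P\ll P_\otimes$ and that the pair densities are square integrable. For $U\subset E$, put
$$\varepsilon(U)^2=\sum_{j\ne k}\int_{(U\cap E_j)\times E_k}L_{jk}^2\,d\mu_j\,d\mu_k.$$
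Then $\varepsilon(U)\to0$ as $\mu(U)\to0$. By the Cauchy–Schwarz inequality,
$$\sum_{j\ne k}P(X_j\in U,\,X_k\in U)\le\varepsilon(U)\mu(U).\tag{A.1}$$

A *configuration* is a finite counting measure. In the spirit of Le Cam (1960), we work in the commutative Banach algebra of finite signed measures on configurations. The product is convolution, which corresponds to independent superposition. This agrees with the notation $P^m$. The norm $\|\cdot\|$ is the total variation norm, and the unit $1$ is the point mass at the empty configuration.

Let $T_x$ be the point mass at the configuration $\delta_x$. Put $D_x=T_x-1$ and, for a tuple $y$, put $D_y=\prod_jD_{y_j}$. A law $A$ of a tuple with entries in distinct rows has the expansion
$$A-1=\sum_{R\ne\emptyset}\int D_y\,A_R(dy).\tag{A.2}$$

For a finite positive measure $\kappa$ on configurations, of mass $|\kappa|$, the measure $\exp(\kappa-|\kappa|)$ is a probability law. In particular, $\mathrm{Poi}(\nu)=\exp\int D_x\,\nu(dx)$ is the law of the Poisson process with finite intensity $\nu$.

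Let $h\in L^1(\nu^{\otimes k})\cap L^2(\nu^{\otimes k})$. By the multivariate Mecke formula, the density of $\mathrm{Poi}(\nu)\int h(y)D_y\,\nu^{\otimes k}(dy)$ with respect to $\mathrm{Poi}(\nu)$ is the $k$-fold Wiener–Itô integral of $h$. Its second moment is at most $k!\|h\|_2^2$ [cf. Last and Penrose (2017), Chapters 4 and 12]. Hence
$$\Big\|\mathrm{Poi}(\nu)\int h(y)D_y\,\nu^{\otimes k}(dy)\Big\|\le\sqrt{k!}\,\|h\|_{L^2(\nu^{\otimes k})}.\tag{A.3}$$

Constants $C$ do not depend on $m$, and $C_p$ depends only on $p$.

### A.3. Independent points on most of the space

Call a probability law $Q$ on configurations a *factor* if the following holds. For every $\delta>0$, there is $c>0$ such that, for all large integers $m$,
$$\|P^m-Q^{\lfloor cm\rfloor}W_m\|\le\delta$$
for some probability law $W_m$.

**Lemma A.1.** *(i) $P$ is a factor. A product $QQ'$ is a factor if and only if $Q$ and $Q'$ are.*

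*(ii) If $V$ is a factor and $Q\le CV$, then $Q$ is a factor.*

*(iii) Let $0<w\le1$. If $V$ and $wQ+(1-w)Q'$ are factors and $Q\le CV$, then $wV+(1-w)Q'$ is a factor.*

*Proof.* For (i), split the columns into two halves, and absorb unwanted terms into $W_m$. For (ii), write $V$ as a mixture in which $Q$ has weight $1/C$, and use the law of large numbers.

For (iii), place one draw from $Q$ at a random position among $n$ draws from $V$. Relative to $n+1$ draws from $V$, the density is the average of $n+1$ independent copies of $dQ/dV$. Therefore
$$\|V^n(Q-V)\|\le(C/n)^{1/2}.\tag{A.4}$$
Fix $\delta$. By (i), there is $c>0$ such that $P^m$ is within $\delta$ of $WV^n\{wQ+(1-w)Q'\}^k$. Here $n=\lfloor cm\rfloor$ and $k=\lfloor\eta n\rfloor$, where $\eta\in(0,1)$ is arbitrary.

The last power equals $\mathbb E[Q^J(Q')^{k-J}]$, with $J\sim\mathrm{Bin}(k,w)$. Put $J_0=\lceil wk-(k/\delta)^{1/2}\rceil$, which lies in $[0,n]$ for large $m$. With probability at least $1-\delta$, we have $0\le J-J_0\le2(k/\delta)^{1/2}$. On this event, use (A.4) to replace $J-J_0$ copies of $Q$ by $V$. It follows that $P^m$ is within $3\delta+2(C\eta/\delta)^{1/2}$ of
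$$WV^{n-J_0}Q^{J_0}\,\mathbb E[V^J(Q')^{k-J}]=WV^{n-J_0}Q^{J_0}\{wV+(1-w)Q'\}^k.$$
Take $\delta$ small, and then $\eta$ small. ∎

Write $\bar\mu_b=\mu(\cdot\cap b)/\mu(b)$, regarded as the law of a single point.

**Lemma A.2.** *Every $A\subset E_j$ of positive measure contains a set $b$ of positive measure such that $\bar\mu_b$ is a factor.*

*Proof.* Write a column as $(x,y)$, with $x\in E_j$. For some $\eta>0$, the set $F=\{x\in A,\ L(x,y)\ge\eta\}$ has positive product measure. Approximating $F$ by finite unions of rectangles, we find a measurable rectangle, with first side in $A$, in which $F$ has relative measure above $1-10^{-4}$.

From each side, delete the points whose sections have relative measure below $0.99$. This removes at most one percent of each side. In the remaining rectangle $b\times b'$, every section of $F$ has relative measure at least $0.98$.

Let $Q$ be $P_\otimes$ conditioned on $F\cap(b\times b')$, and let $Q_1,Q_2$ be the laws of $x,y$ under $Q$. Since $Q\le CP$, it is a factor. Its density $1+h$ with respect to $Q_1\times Q_2$ is at most $0.98^{-2}$. Hence $\|h\|_2\le1/4$. Also, $h$ has mean zero in each variable.

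Draw $n$ pairs from $(1-t)Q+tQ_1Q_2$ and shuffle the $y$'s. This does not change the configuration. Relative to independent samples from $Q_1$ and $Q_2$, the density is $\sum_{d=0}^n(1-t)^dY_d$, where
$$Y_d=\frac{(n-d)!}{n!}\sum_{|I|=|J|=d}\operatorname{per}\big(h(x_i,y_k)\big)_{i\in I,\,k\in J}$$
and per denotes the permanent. Distinct summands are orthogonal, and each has norm at most $d!\|h\|_2^d$. Thus $\|Y_d\|_2\le4^{-d}$. This is a simple form of the second moment bound of Bai and Hsing (2005). It gives, for every $n$,
$$\|Q^n-\{(1-t)Q+tQ_1Q_2\}^n\|\le t\sum_dd\,4^{-d}\le t.$$
With probability tending to one, the mixture supplies at least $tn/2$ independent draws from $Q_1$. As $t$ is arbitrary, $Q_1$ is a factor. Finally, $\bar\mu_b\le Q_1/0.98$. ∎

**Lemma A.3.** *The group $G$ is finite. There is a finite partition $\mathcal C$ of $E$, up to a null set, into classes of positive measure, each within one row, such that:*

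*(i) every multiplicative relation is a.e. constant on each class;*

*(ii) there are sets $U$ of arbitrarily small measure for which $\bar\mu_{a\setminus U}$ is a factor for every $a\in\mathcal C$.*

*Proof.* By Lemma A.2 and exhaustion, $E$ is, up to a null set, a countable disjoint union of cells $b$ for which $\bar\mu_b$ is a factor. Call a tuple $(b_1,\ldots,b_p)$ of cells *possible* if it has positive $P$-probability. Let $\Gamma$ be the abelian group generated by symbols $[b]$, subject to $\sum_j[b_j]=0$ for all possible tuples.

We first show that $\Gamma$ is finitely generated. Choose finitely many cells whose union has a complement $U$ with $\varepsilon(U)<1$. Let $U'\subset U$ be the union of the cells whose symbols lie outside the subgroup generated by the chosen ones. Almost surely, a column with one entry in $U'$ has a second. By (A.1), $\mu(U')\le\varepsilon(U)\mu(U')$, so $U'$ contains no cell.

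A homomorphism $\Gamma\to\mathbb Z$ gives a function $f$ with $\sum_jf(X_j)=0$. By (C.1), $f$ is constant on each row. Thus all within-row differences $[b]-[b']$ lie in the torsion subgroup of $\Gamma$, which is finite. Define a class to be the union of all cells in one row with a given symbol. There are finitely many classes.

Let $\omega$ be a multiplicative relation. The product of $\omega$ over the configuration equals one under $P^m$. Since $\bar\mu_b$ is a factor,
$$1\le\tfrac12+\Big|\int\omega\,d\bar\mu_b\Big|^{\lfloor cm\rfloor}$$
for some $c>0$ and all large $m$. So $\omega$ is a.e. constant on each cell, and it defines a character of $\Gamma$. This proves (i). The element of $G$ represented by $\omega$ is determined by its values on the torsion subgroup, so $G$ is finite.

For (ii), it suffices to show that $\bar\mu_{b_1\cup\cdots\cup b_r}$ is a factor whenever $b_1,\ldots,b_r$, $r\ge2$, are distinct cells of one class. In the free abelian group on the cells, write $b_i-b_1=s_i^+-s_i^-$, where $s_i^\pm$ are sums of possible tuples. Put
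$$s_i=s_i^++\sum_{l\ne i}s_l^-.$$
Then $s_i=b_i+v$, where $v$ does not depend on $i$. Since $r\ge2$, the coefficients $v_b$ of $v$ are nonnegative. Each $s_i$ is a sum of the same number $q$ of possible tuples.

For each tuple in $s_i$, condition $P$ on that tuple and on $L\le M$, with $M$ large. Let $Q_i$ be the product of these $q$ laws, and let $V=\prod_b\bar\mu_b^{\,v_b}$. Then
$$Q_i\le CP^q,\qquad Q_i\le C\bar\mu_{b_i}V,$$
and $\bar\mu_{b_i}V$ is a factor. Take probability weights $w_i$ proportional to $\mu(b_i)$. By Lemma A.1(ii), $\sum_iw_iQ_i$ is a factor. Applying Lemma A.1(iii) $r$ times shows that $V\sum_iw_i\bar\mu_{b_i}$ is a factor. Lemma A.1(i) finishes the proof. ∎

### A.4. Independent points on the rest of the space

The class counts obey constraints, such as equal row sizes, that a Poisson process violates. We handle these by adding one more row.

The *tag* $\tau$ of a column is its tuple of classes. Let $E_0$ be the finite set of tags of positive probability, and let $\mu_0$ be their law. For a column law $Q$ with tags in $E_0$, let $Q^+$ be the law obtained by appending the tag as entry $0$.

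In estimates for tagged columns, $\mu$, $L_S$, $\Lambda_m$ and $\varepsilon(U)$ refer to $P^+$, with $S\subset\{0,\ldots,p\}$. Since $L_{S\cup\{0\}}\le CL_S$, condition (C.2) and inequality (A.1) carry over to $P^+$. So does the property $\sum_{|S|\ge3}\Lambda_m(S)\to0$.

Given probability laws $\gamma_a$ on the classes, put
$$V_\gamma=\sum_\tau\mu_0(\tau)\prod_{a\in\tau}\gamma_a,\qquad\nu_{(n)}=n\mu_0+\frac n2\sum_a\mu(a)\gamma_a.$$
Write $P_*$ for $V_\gamma$ when $\gamma_a=\bar\mu_a$. This law has a bounded density, and it has the same marginals and tag law as $P$.

For a column law $Q$, define a Markov kernel $\Pi_{m,Q}$ by three steps:

1. Add independent $\gamma_a$-points to each class $a$, until its count equals the number of tags present that contain $a$.
2. Add $m-k$ independent $Q$-columns, where $k$ is the number of tags present.
3. Erase the tags.

If step 1 or 2 is impossible, return the empty configuration. Uniformly in $m$, $Q$ and the law $Y$ of a finite collection of complete tagged columns,
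$$\big\|\Pi_{m,Q}[\mathrm{Poi}(\nu_{(n)})Y]-\Pi_{m,Q}[e^{n(V_\gamma^+-1)}Y]\big\|\to0\quad\text{as }n\to\infty.\tag{A.5}$$
Indeed, use the same Poisson tags on both sides. They call for a Poisson number of points in class $a$, with mean $n\mu(a)$. The Poisson process supplies a number with half that mean, which is smaller with probability tending to one. On that event, step 1 produces exactly the independent points present on the right side.

The next lemma is the central step.

**Lemma A.4.** *Suppose that $\varepsilon(U)\le1/8$, $\Lambda_\lambda\le B$ and $u\ge8(p+1)B$. Then there are a set $U_*\subset U$ with $\lambda\mu(U_*)\le u$ and a probability law $W$ such that*
$$\big\|\mathrm{Poi}(\lambda\mu|_{U^c})\,e^{4\lambda(P^+-1)}-\mathrm{Poi}(\lambda\mu|_{U_*^c})\,W\big\|\le C_p\{\varepsilon(U)^2+Bu^{-1/2}\}.$$

*Proof.* Put $\nu=\lambda\mu$ and $\nu_S=\lambda^{|S|}\mu_S$. Then $g_S=L_S/\lambda^{|S|-1}$ is the density of $\lambda P_S^+$ with respect to $\nu_S$.

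*Step 1: the layers.* Set $U_0=U$ and write $u_r=\nu(U_r)$. As long as $u_r>u$, put $\theta_r=8(p+1)B/u_r\le1$. Call a tagged column *$r$-regular* if exactly one entry lies in $U_r$ and $g_S\le\theta_r$ for all $|S|\ge2$.

Let $H_r$ consist of those $x\in U_r$ for which a column, given that it has entry $x$, is $r$-regular with probability at least $1/2$. Set $U_{r+1}=U_r\setminus H_r$. By (A.1) and Markov's inequality,
$$\tfrac12u_{r+1}\le\varepsilon(U)u_r+(p+1)B/\theta_r\le\tfrac14u_r.$$
Thus $u_{r+1}\le u_r/2$, and the construction stops at a set $U_*$ with $\nu(U_*)\le u$.

For $x\in H_r\cap E_j$, let $A_x$ be the law of the other entries, given entry $x$ and $r$-regularity. For nonempty $R\not\ni j$, let $a_R(x,y)$ be the density of its $R$-marginal with respect to $\nu_R$. Then $a_R\le2g_{R\cup\{j\}}$. Moreover, $a_R$ vanishes unless $g_{R\cup\{j\}}\le\theta_r$ and, when $|R|\ge2$, also $g_R\le\theta_r$. Hence
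$$\|a_R(x,\cdot)\|_2^2\le2\theta_r,\qquad\int_{H_r\cap E_j}\|a_R(x,\cdot)\|_2^2\,\nu(dx)\le4B.\tag{A.6}$$
The integrals in (A.6) with $|R|=1$ sum, over $r$, $j$ and $R$, to at most $4\varepsilon(U)^2$. For $|R|\ge2$, we have
$$\int a_R(x,y)\,\nu_R(dy)=1,\qquad\int_{H_r\cap E_j}a_R(x,y)\,\nu(dx)\le2\theta_r.$$
By Schur's test, the operator with kernel $a_R$ then has norm at most $(2\theta_r)^{1/2}$.

*Step 2: the replacement.* Define
$$F_r=2\int_{H_r}(T_xA_x-1)\,\nu(dx),\qquad F_r'=\int_{H_r}\{(T_x-1)+(T_xA_x^2-1)\}\,\nu(dx).$$
The measure $2\int_{H_r}T_xA_x\,\nu(dx)$ is at most $4\lambda P^+$. It is carried by columns with an entry in $H_r$ and none in $U_{r+1}$. These sets of columns are disjoint for different $r$. Therefore
$$e^{4\lambda(P^+-1)}=W_0\prod_re^{F_r}$$
for a probability law $W_0$.

Replace $e^{F_r}$ by $e^{F_r'}$ in the order $r=0,1,\ldots$. Each $e^{F_r'}$ is $\mathrm{Poi}(\nu|_{H_r})$ times a probability law. So $\mathrm{Poi}(\nu|_{U_r^c})$ is present before step $r$, and the final measure has the required form. Since
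$$e^{F_r'}-e^{F_r}=\int_0^1(F_r'-F_r)\,e^{(1-v)F_r+vF_r'}\,dv,$$
the error at step $r$ is at most
$$\int_0^1\Big\|\mathrm{Poi}\big(\nu|_{U_r^c}+v\nu|_{H_r}\big)\int_{H_r}T_x(A_x-1)^2\,\nu(dx)\Big\|\,dv.\tag{A.7}$$

*Step 3: the error.* By (A.2), the inner integral in (A.7) is a sum over $j,R,R'$ of terms
$$\iiint T_xD_yD_{y'}\,a_R(x,y)\,a_{R'}(x,y')\,\nu(dx)\,\nu_R(dy)\,\nu_{R'}(dy').$$
Here $x\in H_r\cap E_j$, and all entries of $y,y'$ lie in $U_r^c$.

If $|R|=|R'|=1$, apply (A.3) for each fixed $x$. The contribution is at most
$$\sqrt2\int\|a_R(x,\cdot)\|_2\,\|a_{R'}(x,\cdot)\|_2\,\nu(dx).$$
Over all layers, these terms total at most $C_p\varepsilon(U)^2$.

Otherwise, assume by symmetry that $|R|\ge2$, and write $T_x=1+D_x$. The part with $1$ has kernel $\int a_R(x,y)a_{R'}(x,y')\,\nu(dx)$. Its $L^2$ norm is at most the operator norm of $a_R$ times the Hilbert–Schmidt norm of $a_{R'}$, and so is at most $(8\theta_rB)^{1/2}$.

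The part with $D_x$ has kernel $a_Ra_{R'}/v$ relative to the intensity in (A.7). By (A.6), its $L^2$ norm is at most $(8\theta_rB/v)^{1/2}$.

Apply (A.3) and integrate over $v$. These terms contribute at most $C_pBu_r^{-1/2}$ at step $r$. The $u_r$ exceed $u$ and at least halve at each step, so the sum over $r$ is at most $C_pBu^{-1/2}$. ∎

Once independent points are present, columns can be replaced one at a time. This is Lindeberg's method; Liu and Chen (2026) use a finite-alphabet form of the following bound.

**Lemma A.5.** *Let $Q^+$ have the same one-dimensional marginals as $P^+$ and bounded densities $L_S^Q$. If $\lambda\ge sm$ for a fixed $s>0$, then*
$$m\big\|\mathrm{Poi}(\lambda\mu|_{U_*^c})(P^+-Q^+)\big\|\le C_{p,s}\Big[\sum_{|S|=2}\|L_S-L_S^Q\|_2+\sum_{|S|\ge3}\{\Lambda_m(S)^{1/2}+\Lambda_m(S)\}+m\mu(U_*)\Big]+o(1).$$

*Proof.* By (A.2),
$$P^+-Q^+=\sum_{|S|\ge2}\int D_y\,(L_S-L_S^Q)(y)\,\mu_S(dy).$$
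In each integral, set aside those $y$ with an entry in $U_*$. For $|S|\ge3$, also set aside those with $L_S>m^{|S|-1}$. For large $m$, these parts have norm at most $C_p\mu(U_*)$ and $C_p\Lambda_m(S)/m$, respectively.

By (A.3), the remainder contributes at most $C_p\lambda^{-|S|/2}$ times the $L^2(\mu_S)$ norm of the restricted difference. For $|S|\ge3$, bound this norm by (3.2) and the boundedness of $L_S^Q$. ∎

**Proposition A.6.** *Let $P_{(t)}=(1-t)P+tP_*$. Then*
$$\lim_{t\downarrow0}\ \limsup_{m\in\mathbb M}\|P^m-P_{(t)}^m\|=0.$$

*Proof.* Fix $\delta>0$. Choose $U$ as in Lemma A.3(ii), so small that $\varepsilon(U)\le1/8$, $C_p\varepsilon(U)^2\le\delta$ and $\mu(U)<\min_\tau\mu_0(\tau)$. Put $\gamma_a=\bar\mu_{a\setminus U}$.

Let $Q_\tau$ be $P$ conditioned on tag $\tau$, no entry in $U$, and $L\le M$. This event has positive probability for large $M$. We have $Q_\tau\le CP$ and $Q_\tau\le C\prod_{a\in\tau}\gamma_a$. So $\{P+\sum_\tau\mu_0(\tau)Q_\tau\}/2$ is a factor. By Lemma A.1(iii), so is $\bar P=(P+V_\gamma)/2$.

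Thus $P^{\lfloor m/2\rfloor}$ is within $\delta$ of $\bar P^nW$, where $n=\lfloor cm\rfloor$ for some $c>0$. For $k\le m/2$, it follows that
$$\|P^{m-k}(P^k-P_*^k)\|\le2\delta+\|\bar P^n(P^k-P_*^k)\|.$$
If $Y$ is a law of $k$ tagged columns, then $\Pi_{n+k,\bar P}[e^{(n/2)(\bar P^+-1)}Y]$ is within $o(1)$ of $\bar P^nY$ with the tags erased. Apply (A.5) and the fact that Markov kernels contract the norm. This gives, uniformly in $k$,
$$\|\bar P^n(P^k-P_*^k)\|\le\big\|\mathrm{Poi}(\nu_{(n/4)})\,e^{(n/4)(P^+-1)}\{(P^+)^k-(P_*^+)^k\}\big\|+o(1).$$

Take $\lambda=n/16$, so that $\nu_{(n/4)}\ge\lambda\mu|_{U^c}$. By (3.2), $\Lambda_\lambda\le B$ along $\mathbb M$, for a constant $B$ depending on $c$. Choose a constant $u\ge8(p+1)B$ with $C_pBu^{-1/2}\le\delta$. By Lemma A.4 and telescoping, the last norm is at most
$$4\delta+k\big\|\mathrm{Poi}(\lambda\mu|_{U_*^c})(P^+-P_*^+)\big\|.$$
By Lemma A.5, this is at most $4\delta+C_\delta k/m$.

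Finally, average over $k\sim\mathrm{Bin}(m,t)$, with $t<1/2$. The upper limit in the proposition is at most $6\delta+C_\delta t$. Let $t\to0$, and then $\delta\to0$. ∎

### A.5. A finite-dimensional limit

Let $\mathcal D$ be a finite partition refining $\mathcal C$, with cells of positive measure. Let $P^{\mathcal D}$ be obtained from $P$ by averaging $L$ over products of cells. For $0<t\le1$, put
$$Q=(1-t)P^{\mathcal D}+tP_*.\tag{A.8}$$
Its covariance operator $\Sigma_Q$ on $\mathcal H$ is a finite-rank perturbation of the identity. Let $\Psi_Q$ be the corresponding finite product (4.1).

**Lemma A.7.** *Under $P_\otimes^m$, we have $dQ^m/dP_\otimes^m=|G|I_m\Psi_Q(Z_m)+o_P(1)$. Also, $(I_m,Z_m)$ converges to $(I,Z)$ in finite-dimensional distributions. In particular, $P_*^m\lhd P_\otimes^m$.*

*Proof.* Since $P\ll Q$, every relation of $Q$ is a relation of $P$. By Lemma A.3(i), every multiplicative relation of $P$ is one of $Q$.

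The likelihood ratio depends only on the vector of cell counts. Under either law, this is a sum of i.i.d. bounded lattice vectors, and the two means agree. Under $P_\otimes$, the differences of possible values generate all integer vectors with zero row sums. Under $Q$, they generate a sublattice. The characters of the quotient are exactly the elements of $G$. Hence the sublattice has index $|G|$, and $I_m$ is the indicator of the coset carrying $Q^m$.

The lattice local limit theorem now applies to both laws [cf. Bhattacharya and Ranga Rao (1976), Theorem 22.1]. Within $O(\sqrt m)$ of the mean, each point probability on the supporting coset is asymptotic to the Gaussian density times the volume of a lattice cell. Taking the ratio gives the first claim.

For the second claim, let $f\in\mathcal H$. Under independence,
$$\mathbb E\big[I_me^{\mathrm iZ_m(f)}\big]=\frac1{|G|}\sum_{\omega\in G}\prod_{j=1}^p\Big(\int\omega\,e^{\mathrm if/\sqrt m}\,d\mu_j\Big)^m.$$
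A nontrivial $\omega$ has $|\int\omega\,d\mu_j|<1$ for some $j$, so its term tends to zero. The remaining term tends to $|G|^{-1}e^{-\|f\|^2/2}$. Together with the central limit theorem, this proves joint convergence.

The limiting likelihood ratio has mean one. Le Cam's first lemma, with $t=1$, gives the last claim. ∎

### A.6. Proof of Theorem 4.1

For $K\ge1$, let $\tilde P^+$ be $P^+$ conditioned on $L_S\le Km^{|S|-1}$ for all $|S|\ge2$. Let $\tilde P$ be its untagged version. By (3.2), the discarded probability satisfies $\beta_m\le C/m$ on $\mathbb M$. We show that
$$\tilde P^m\lhd P_\otimes^m\quad\text{along }\mathbb M.\tag{A.9}$$

*Step 1: Poissonization.* Fix $\delta\in(0,1)$. By (3.2), Proposition A.6 applies along the integers $m'=\lfloor\delta m\rfloor$. Choose $t_0\in(0,1/2)$ such that $\|P^{m'}-P_{(t_0)}^{m'}\|\le\delta$ for large $m$. Since $\|P-\tilde P\|\le2\beta_m$, the law $\tilde P^m$ is within $\delta+4m'\beta_m\le C\delta$ of
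$$\mathbb E[\tilde P^JP_*^{m-J}],\qquad m-J\sim\mathrm{Bin}(m',t_0).\tag{A.10}$$
Here $C$ does not depend on $\delta$. It therefore suffices to prove that (A.10) is contiguous to $P_\otimes^m$ for each $\delta$.

Put $t=\delta t_0$. By Stirling's formula, the law of $J$ is contiguous to the Poisson law with mean $(1-t)m$. Take $\gamma_a=\bar\mu_a$, and put
$$\nu=\nu_{(tm/2)},\qquad\kappa=(1-t)m\tilde P^+,\qquad\mathcal L=\mathrm{Poi}(\nu)\,e^{\kappa-|\kappa|}.$$
With probability tending to one, $\mathcal L$ has fewer than $m$ tags. By (A.5), $\Pi_{m,P_*}[\mathcal L]$ is within $o(1)$ of the version of (A.10) in which $J$ is Poisson and restricted to $J\le m$. Thus (A.10) is contiguous to $\Pi_{m,P_*}[\mathcal L]$.

*Step 2: an entropy bound.* This step follows the logarithmic Sobolev approach to Poisson approximation of Kontoyiannis, Harremoës and Johnson (2005).

Let $\kappa_S$ denote the marginals of $\kappa$, and put $\bar\nu=\nu+\sum_j\kappa_{\{j\}}$. The law $\mathcal L$ has a positive density $f$ with respect to $\mathrm{Poi}(\bar\nu)$. The inequality of Wu (2000) gives
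$$\mathrm{KL}\big(\mathcal L\,\|\,\mathrm{Poi}(\bar\nu)\big)\le\int\mathbb E_{\mathrm{Poi}(\bar\nu)}\frac{\{f(\xi+\delta_z)-f(\xi)\}^2}{f(\xi)}\,\bar\nu(dz).\tag{A.11}$$

For $z\in E_j$, let $w(z)=d\kappa_{\{j\}}/d\bar\nu$. Let $A_z$ be the law under $\tilde P^+$ of the other entries, given entry $z$. Apply the Mecke formula to $\mathrm{Poi}(\bar\nu)$, and also to the Poisson processes of points and columns that make up $\mathcal L$. Comparing the results gives, for $\bar\nu$-a.e. $z$,
$$f(\xi+\delta_z)\,\mathrm{Poi}(\bar\nu)(d\xi)=\big[\{1+w(z)(A_z-1)\}\mathcal L\big](d\xi).$$
So the expectation in (A.11) is the $\chi^2$-divergence of $\{1+w(z)(A_z-1)\}\mathcal L$ from $\mathcal L$. Convolution with a probability law contracts this divergence. We may therefore replace $\mathcal L$ by $\mathrm{Poi}(\nu)$ to obtain an upper bound.

By (A.2) and the second moment bound preceding (A.3), that upper bound is at most
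$$C_p\sum_{R\ne\emptyset,\ j\notin R}\int\Big\{w(z)\frac{d(A_z)_R}{d\nu_R}\Big\}^2d\nu_R,$$
where $\nu_R$ is the product of the restrictions of $\nu$ to the rows in $R$. Now $\bar\nu\ge\nu\ge(tm/4)\mu$. Also, for large $m$,
$$d\kappa_S/d\mu_S\le2mL_S\mathbf 1\{L_S\le Km^{|S|-1}\}.$$
Integrating over $z$ and using (3.2), we obtain
$$\mathrm{KL}\big(\mathcal L\,\|\,\mathrm{Poi}(\bar\nu)\big)\le C_p\sum_{|S|\ge2}\Big(\frac{tm}4\Big)^{-|S|}\int\Big(\frac{d\kappa_S}{d\mu_S}\Big)^2d\mu_S\le C_{p,t}K\Lambda_m.$$
Bounded relative entropy implies that $\mathcal L\lhd\mathrm{Poi}(\bar\nu)$.

*Step 3: conclusion.* Put $\nu'=\nu+(1-t)m\mu/(1-\beta_m)$. Then $\nu'\ge\bar\nu$, and the difference has bounded mass. Hence $\mathrm{Poi}(\bar\nu)\le C\,\mathrm{Poi}(\nu')$.

Under $\mathrm{Poi}(\nu')$, the tags number $(1-t/2)m+o_P(m)$, and the points in class $a$ number $(1-3t/4)m\mu(a)+o_P(m)$. Both steps 1 and 2 of the kernel are therefore possible with probability tending to one. Thus
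$$\big\|\Pi_{m,P_*}[\mathrm{Poi}(\nu')]-P_*^m\big\|\to0.$$
Markov kernels preserve contiguity, and $P_*^m\lhd P_\otimes^m$ by Lemma A.7. This proves (A.9).

Suppose now that there is no additive relation and that $\Lambda_m\not\to\infty$. Then (C.1) and (C.2) hold. Along $\mathbb M$,
$$P^m\ge(1-\beta_m)^m\tilde P^m,$$
and the coefficient is bounded away from zero. By (A.9), tests whose size tends to zero cannot have power tending to one. This proves necessity in (a).

If in addition $\sup_m\Lambda_m<\infty$, apply the first inequality of (3.2) at $K^{1/(|S|-1)}m$. This gives $m\beta_m\le CK^{-1/p}$, and hence $\|P^m-\tilde P^m\|\le CK^{-1/p}$. Letting $K\to\infty$ in (A.9) proves sufficiency in (b). ∎

### A.7. Proofs of Theorem 4.2 and Corollary 4.3

Under the conditions of Theorem 4.2, $\mathbb M$ may be taken to be all positive integers, and $\sum_{|S|\ge3}\Lambda_m(S)\to0$. The group $G$ is finite by Lemma A.3.

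Fix a small $\delta>0$. By Proposition A.6, choose $t\in(0,\delta)$ with $\limsup_m\|P^m-P_{(t)}^m\|\le\delta$. Let $Q$ be given by (A.8).

To compare $P_{(t)}^m$ with $Q^m$, condition on the number of $P_*$-columns. This number exceeds $tm/2$ with probability tending to one. Apply (A.5) with the kernel $\Pi_{m,P_*}$ and the intensity $\nu_{(tm/4)}\ge(tm/8)\mu$. Then replace the other columns one at a time. By Lemma A.5 with $U_*=\emptyset$,
$$\limsup_m\|P_{(t)}^m-Q^m\|\le C_{p,t}\sum_{|S|=2}\|L_S-L_S^{\mathcal D}\|_2,$$
where $L_S^{\mathcal D}$ are the pair densities of $(P^{\mathcal D})^+$.

These densities are conditional expectations of the $L_S$. By martingale convergence, we may choose $\mathcal D$ so that
$$\limsup_m\|P^m-Q^m\|\le2\delta,\qquad\|\Sigma_Q-\Sigma\|_{\mathrm{HS}}\le C\delta,\tag{A.12}$$
with $C$ depending only on $P$.

For centered Gaussian laws whose covariances are bounded below, the $L^1$ distance between the densities is at most a constant times the Hilbert–Schmidt distance between the covariances. The constant does not depend on the dimension; this follows from the formula for their relative entropy and Pinsker's inequality. Hence $\Psi_r(Z)\to\Psi_\infty(Z)$ in $L^1$, and
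$$\mathbb E|\Psi_Q(Z)-\Psi_r(Z)|\le C\Big\{\delta+\Big(\sum_{i>r}\kappa_i^2\Big)^{1/2}\Big\}.$$
Combine this with (A.12), Lemma A.7, the continuous mapping theorem and Markov's inequality. The upper limit over $m$ of the probability in Theorem 4.2 is at most
$$C\eta^{-1}\Big\{\delta+\Big(\sum_{i>r}\kappa_i^2\Big)^{1/2}\Big\}.$$
Let $\delta\to0$ and $r\to\infty$. Convergence in law then follows from the joint convergence in Lemma A.7. This proves Theorem 4.2.

For Corollary 4.3(a), an estimator consistent under both laws gives a consistent test by thresholding. Conversely, a consistent test gives such an estimator by selecting one of the two values. Theorem 4.1(a) now applies. Part (b) follows directly from Theorem 4.1(b).

For (c), Theorem 4.2 gives the same approximation for both likelihood ratios. Their difference therefore tends to zero in probability under independence. By contiguity, both are uniformly integrable, so the difference tends to zero in $L^1$. ∎
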